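# Replicable Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner is $\rho$-replicable if two runs that share a random seed, and draw their losses independently from the same time-varying distributions, play identical action sequences with probability at least $1-\rho$. We determine how much regret this requirement costs in online convex optimization. Against adaptive adversaries, the minimax regret in dimension $d$ is $\Theta(d^{1/6}T^{5/6}\rho^{-1/3})$ for convex losses and $\Theta(d^{1/3}T^{2/3}\rho^{-2/3})$ for strongly convex losses, whenever these quantities are below $T$. Against oblivious adversaries, with unconstrained, smooth and strongly convex losses, it falls to $d/\rho^2$ times a polylogarithm of $T$, and the factor $d/\rho^2$ is necessary. The upper bounds use one gradient per round. They build on an idea from online unlearning: noise injected into gradient descent at a few chosen times can erase the difference between two runs.

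## 1 Introduction

Replicability asks that an experiment, repeated on fresh data with the same random seed, return exactly the same result [8, 15]. For a system that learns while deployed, the result is its whole sequence of decisions. This is demanding, because the system must react to a changing environment without reacting to sampling noise.

Most work on replicability assumes identically distributed data [3, 6, 13]. Ahmadi, Bhandari and Blum [1] introduced the online version, in which the distribution may change in every round. For linear losses and an oblivious adversary they obtained regret $\tilde O(d^{1/6}T^{5/6}\rho^{-1/3})$. Their lower bounds grow like $\sqrt T/\rho$, which for fixed $\rho$ is the ordinary rate. They left open whether replicability changes the growth of regret with $T$. To our knowledge, no bounds have been published for nonlinear losses, or for an environment that responds to the learner.

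We answer this question for convex and strongly convex losses under adaptive adversaries, and for smooth, strongly convex losses under oblivious ones. In the first two cases replicability costs a power of $T$. In the third it costs only logarithmic factors in $T$.

Our starting point is the online unlearning method of Hu, Schölkopf and Sanyal [14]. They compare online gradient descent (OGD) on two streams that differ in a deleted loss. The state of OGD is a single iterate, so one Gaussian perturbation, scaled to the remaining discrepancy, makes the two runs indistinguishable from then on. Each perturbation adds one term to the regret. In our problem the two streams differ everywhere, and we treat the sampling fluctuation of a whole block of rounds as the object to be deleted.

This leads to two strategies. *(1) Passive replication* freezes the iterate during a block and then takes one noisy step. The noise is drawn by correlated sampling, which turns indistinguishability into equality. *(2) Active replication* also moves away from the frozen iterate within a block, to win back the regret that freezing loses.

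Our contributions are the following.

- **Algorithms.** The passive learner handles nonsmooth losses, arbitrary convex domains and adaptive adversaries. The active learner has polylogarithmic regret for smooth, strongly convex losses in the oblivious model of [1].
- **Lower bounds.** The passive learner is optimal in $T$, $d$ and $\rho$ up to constants. For bounded condition number, the active learner is optimal up to logarithms of $T$.
- **A separation.** On the same class of quadratic losses, replicable learning has polylogarithmic regret against oblivious adversaries and regret $\Theta(T^{2/3})$ against adaptive ones. Without replicability both rates are logarithmic.

Section 2 defines the problem. Sections 3 and 4 give the two learners, Section 5 the lower bounds, and Section 6 a comparison and the remaining questions. Full proofs are in the appendices.

## 2 Preliminaries and Problem Setup

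### 2.1 Preliminaries

**Online convex optimization.** Let $\mathcal K\subset\mathbb R^d$ be closed and convex, with Euclidean projection $\Pi$. In round $t$ the learner plays $x_t$ and suffers $f_t(x_t)$. Its regret is
$$\operatorname{Regret}_T=\mathbb E\Big[\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal K}\sum_{t=1}^Tf_t(u)\Big].$$
We write $\nabla f$ for a fixed measurable choice of subgradient, and always assume $\|\nabla f_t\|\le G$ on $\mathcal K$. We consider three classes.

- **(C)** The losses are convex, $\mathcal K$ has diameter at most $D$, and $x_t\in\mathcal K$.
- **(SC)** The losses are $\mu$-strongly convex on $\mathcal K$, and $x_t\in\mathcal K$.
- **(SSC)** The losses are $\mu$-strongly convex and $\beta$-smooth on $\mathbb R^d$, and $x_t$ may be any point of $\mathbb R^d$. We write $\kappa=\beta/\mu$.

In the last two classes $\mathcal K$ has diameter at most $2G/\mu$. Class (SSC) covers unconstrained optimization with $\|\nabla f_t(0)\|\le G_0$. Indeed, the best comparator then lies in the ball $\mathcal K$ of radius $G_0/\mu$ about $0$, and we may take $G=(1+\kappa)G_0$.

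We use the standard analysis of OGD [11, 20]. If $z_{k+1}=\Pi(z_k-\eta_kv_k)$, then for every $u\in\mathcal K$,
$$\langle v_k,z_k-u\rangle\le\frac{\|z_k-u\|^2-\|z_{k+1}-u\|^2}{2\eta_k}+\frac{\eta_k}2\|v_k\|^2.\tag{1}$$
If $\eta_k=1/(\lambda t_k)$, where $t_k=t_{k-1}+\ell_k$ and $t_0\ge0$, this telescopes to
$$\sum_k\Big(\langle v_k,z_k-u\rangle-\frac{\lambda\ell_k}2\|z_k-u\|^2\Big)\le\frac{\lambda t_0}2\|z_1-u\|^2+\sum_k\frac{\|v_k\|^2}{2\lambda t_k}.\tag{2}$$

**Correlated Gaussian noise.** The next lemma is an instance of correlated sampling [2, 12, 16], a standard tool for replicability [3, 8].

**Lemma 1.** *For each $s>0$ there are a random seed $\omega$ and a map $\mathsf R_s$ such that, for all $v,v'\in\mathbb R^d$,*
$$\mathsf R_s(v;\omega)\sim\mathcal N(v,s^2I_d),\qquad \Pr\big[\mathsf R_s(v;\omega)\ne\mathsf R_s(v';\omega)\big]\le\|v-v'\|/s.$$

### 2.2 Replicable online learning

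An *adaptive adversary* is a sequence of rules $\mathcal D_t$. In round $t$, the loss is drawn with fresh randomness from the distribution $\mathcal D_t(x_{1:t})$. The adversary is *oblivious* if these distributions do not depend on the actions.

The adversary sees neither the learner's seed nor the realized losses. The second restriction is needed: an adversary that draws $f_1$ at random and repeats it forever would give the two runs different problems.

**Definition 1.** *Consider two runs against the same adversary, with the same seed $r$ and independent loss draws. Let $x_{1:T}$ and $x'_{1:T}$ be their actions. A learner is $\rho$-replicable against a class of adversaries if $\Pr[x_{1:T}\ne x'_{1:T}]\le\rho$ for every adversary in the class. It is pointwise $\rho$-replicable if $\Pr[x_t\ne x'_t]\le\rho$ for each $t$.*

For oblivious adversaries, the first notion is the adversarial replicability of [1]. The second is a relaxation suggested there. Throughout, $\rho\in(0,1)$ and
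$$H=\min\big\{T,\ d^{1/3}(T/\rho)^{2/3}\big\}.$$

## 3 Passive Replication

The passive learner is OGD with occasional noise. As in [14], the noise enters the state, so a discrepancy that has been erased never has to be paid for again. Playing a fixed action within each block follows [1].

> **Algorithm 1 (passive learner).** Let $b=\lceil 8(d^2T/\rho^4)^{1/3}\rceil$. Split the rounds into consecutive blocks $I_1,\dots,I_N$ of lengths $\ell_k=bk$, truncating the last block. Let $t_k=\ell_1+\dots+\ell_k$ and fix $z_1\in\mathcal K$. For $k=1,\dots,N$:
>
> 1. Play $z_k$ throughout $I_k$, and set $S_k=\sum_{t\in I_k}\nabla f_t(z_k)$.
> 2. Set $\tilde S_k=\mathsf R_{s_k}(S_k;\omega_k)$, with $s_k=G\ell_k/\sqrt d$ and a fresh part $\omega_k$ of the seed.
> 3. Set $z_{k+1}=\Pi(z_k-\eta_k\tilde S_k)$.

### 3.1 Replicability guarantee

We give a condition that covers both of our learners. A learner is *release-based* if it has a predetermined family of intervals, and at the end of each interval $I$ it computes the *release*
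$$\tilde S_I=\frac{\chi_I}{q_I}\,\mathsf R_{s_I}(S_I;\omega_I),\qquad S_I=\sum_{t\in I}c_t\nabla f_t(x_t),\tag{3}$$
subject to three requirements:

- $\chi_I\sim\mathrm{Bernoulli}(q_I)$ and $\omega_I$ are independent parts of the seed that are used nowhere else.
- The weights $c_t$ depend only on the rest of the seed, and $x_t\in\mathcal K$ whenever $c_t\ne0$.
- Each action is a function of the rest of the seed and the earlier releases.

**Lemma 2.** *Against any adaptive adversary, two runs of a release-based learner differ with probability at most*
$$2G\sum_I\frac{q_I}{s_I}\Big(\sum_{t\in I}\mathbb Ec_t^2\Big)^{1/2}.$$

**Proof sketch.** Compare each run with a reference run that receives expected gradients and therefore depends only on the seed. While the two agree, their sums over $I$ differ by a sum of independent centred vectors. Lemma 1 bounds the chance that this difference survives the release. ∎

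**Theorem 1.** *For any step sizes fixed in advance, Algorithm 1 is $\rho$-replicable against adaptive adversaries.*

### 3.2 Regret guarantee

**Theorem 2.** *Against every adaptive adversary, Algorithm 1 satisfies the following.*

*(a) For class (C), with $\eta_k=D/\big(G\sqrt{2\sum_j\ell_j^2}\big)$, we have $\operatorname{Regret}_T\le10\,DG\sqrt{TH}$.*

*(b) For class (SC), with $\eta_k=2/(\mu t_k)$, we have $\operatorname{Regret}_T\le84\,G^2H/\mu$.*

The noise has the same size as the largest possible block gradient. It therefore changes the regret of blocked OGD only by a constant factor. Letting the block lengths grow avoids a logarithm in part (b).

### 3.3 Pointwise replicability from contraction

For pointwise replicability no blocks are needed. The contraction argument of [14], which goes back to [7, 10], bounds the influence of each loss on the current iterate. These bounds together control the fluctuation of the iterate.

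**Proposition 3.** *For class (SSC) and oblivious adversaries, let $z_t$ be the iterates of OGD with steps $\eta_t=1/(\mu(t+\kappa))$. Play $x_t=\mathsf R_{\sigma_t}(z_t;\omega_t)$, with $\sigma_t=2G/(\mu\rho\sqrt t)$. This learner is pointwise $\rho$-replicable, and*
$$\operatorname{Regret}_T\le\frac{5\kappa dG^2}{\mu\rho^2}(1+\ln T).$$

This learner evaluates its gradient at $z_t$, whereas Algorithms 1 and 2 use only $\nabla f_t(x_t)$. A union bound over rounds would require replacing $\rho$ by $\rho/T$, which makes the guarantee vacuous. The next section obtains replicability of the whole sequence at almost the same regret.

## 4 Active Replication

Freezing the iterate during a block with gradient sum $S$ costs about $\|S\|^2/(\mu t)$. But a large $S$ also means that the block's gradients point in a consistent direction. A learner that moves along this direction can gain about $\|S\|^2/(\beta\ell)$ in a block of length $\ell$. For $\ell$ of order $t/\kappa$ the gain cancels the cost, and only $O(\kappa\log T)$ blocks are needed.

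The moves must themselves be replicable. Against an oblivious adversary, only their first two moments matter for regret. We therefore release each partial sum with small probability and rescale it. Recent sums receive larger weights, so that the gain at every time scale pays for the variance at that scale. The construction combines dyadic partial sums [5] with randomized multilevel estimation [19]. Comparing gains and errors across scales is in the spirit of selective prediction [18].

**Blocks.** Put $t_0=\lceil96\kappa\rceil$ and $t_k=t_{k-1}+\ell_k$. Here $\ell_k$ is the largest power of two that exceeds neither $t_{k-1}/(96\kappa)$ nor the number of remaining rounds. Let $I_1,\dots,I_N$ be the resulting blocks, and set
$$L=1+\log_2T,\qquad\Lambda=3NL^3/\rho.$$

**Dyadic intervals.** A block of length $2^n$ contains $2^m$ dyadic intervals $J$ of depth $m(J)=m$, for each $0\le m\le n$. Let $\mathcal P(t)$ be the dyadic partition of the rounds of the current block that precede $t$. It contains at most one interval of each depth $1,\dots,n$. Set
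$$q_0=1,\qquad q_m=m^22^{-m}/6\quad(m\ge1),$$
so that $\sum_{m\ge1}q_m=1$.

> **Algorithm 2 (active learner).** Fix $z_1\in\mathcal K$. In block $k$, let $\alpha=1/(24\beta\ell_k)$.
>
> 1. In round $t$, draw $c_t$ uniformly from $\{0,2\}$ using the seed. If $c_t=2$, play $z_k$. Otherwise play $z_k+w_t$, where $w_t=-\alpha\sum_{J\in\mathcal P(t)}m(J)\,\tilde S_J$.
> 2. When a dyadic interval $J$ ends, compute the release (3) with $q_J=q_{m(J)}$ and $s_J=\Lambda G\sqrt{|J|}$.
> 3. At the end of the block, set $z_{k+1}=\Pi\big(z_k-\tilde S_{I_k}/(\mu t_k)\big)$.

**Theorem 4.** *For class (SSC), Algorithm 2 is $\rho$-replicable. Against every oblivious adversary,*
$$\operatorname{Regret}_T=O\Big(\frac{\kappa^2G^2}{\mu}\cdot\frac d{\rho^2}\,L^{10}\Big).$$

## 5 Lower Bounds

In this section $\mathcal K$ is the unit ball, and the learner may observe each loss in full. We use two families of losses, with $\|y\|\le1$:

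- the *linear losses* $\langle y,x\rangle$, which belong to (C) with $G=1$ and $D=2$;
- the *quadratic losses* $\frac12\|x\|^2+\langle y,x\rangle$, which belong to (SC) and (SSC) with $\mu=\beta=1$ and $G=2$.

The bounds for quadratic losses hold even if the learner may play outside $\mathcal K$.

**Theorem 5.** *There are universal constants $c,T_0>0$ with the following property. Let $T\ge T_0$ and $\rho\le1/4$. Every learner that is $\rho$-replicable against adaptive adversaries has, against some such adversary,*

*(a) $\operatorname{Regret}_T\ge c\sqrt{TH}$ for linear losses;*

*(b) $\operatorname{Regret}_T\ge cH$ for quadratic losses.*

*In both cases the adversary uses only the past actions $x_{1:t-1}$.*

**Proof sketch.** In each block the adversary draws a hidden mean. It then subtracts the part of that mean which can be inferred from the learner's past actions. As in Kyle's model of insider trading [17], the learner can profit only by revealing what it knows, and its total profit is small.

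If the actions reveal little, the uncancelled means accumulate and the comparator gains. If they reveal the mean accurately, they form a replicable estimator of it, and the two runs risk diverging in that block. These risks add up over blocks. ∎

**Theorem 6.** *Let $\rho\le1/50$. For quadratic losses, every learner that is pointwise $\rho$-replicable against oblivious adversaries has, on some i.i.d. loss distribution,*
$$\operatorname{Regret}_T\ge c\,\frac d{\rho^2}\ln\Big(1+\frac{\rho^2T}d\Big),$$
*where $c>0$ is universal. In particular, this holds for every $\rho$-replicable learner.*

Both theorems use a lower bound for replicable mean estimation (Lemma 4). The link between such bounds and isoperimetry is due to Hopkins et al. [13]. We need an average-case form, which we prove by the integration by parts behind the van Trees inequality [9].

## 6 Discussion and Open Problems

| Losses | Adversary | Upper bound | Lower bound |
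|---|---|---|---|
| Linear, experts [1] | oblivious | $\tilde O(d^{1/6}T^{5/6}\rho^{-1/3})$ (linear) | $\sqrt T/\rho$ (experts) |
| (C) | adaptive | $d^{1/6}T^{5/6}\rho^{-1/3}$ | the same |
| (SC) | adaptive | $d^{1/3}T^{2/3}\rho^{-2/3}$ | the same |
| (SSC) | oblivious | $\kappa^2d\rho^{-2}\log^{10}T$ | $d\rho^{-2}\log T$ |
| (SSC), pointwise | oblivious | $\kappa d\rho^{-2}\log T$ | $d\rho^{-2}\log T$ |

*Table 1: Regret of replicable learners, omitting constants and the scale parameters $D,G,\mu$. The adaptive rows assume $T\ge d/\rho^2$. The last two lower bounds assume $T\ge(d/\rho^2)^2$.*

Theorem 2(a) removes the logarithms from the bound of [1], which is stated under $\ell_1$ assumptions. It also extends that bound to all convex losses and to adaptive adversaries. Theorem 5(a) shows that in this generality none of the three exponents can be improved.

For $d=1$, Theorem 5(a) applies to two experts. It thus gives the lower bound beyond $\sqrt T$ that [1] asked for, in the adaptive model. Their question about experts with an oblivious adversary is not addressed here.

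The rate $\sqrt{TH}$ is also the cost of allowing only $T/H$ switches against an adaptive adversary [4]. Our lower bound does not limit switching, however. A replicable learner may change its action in every round, as Algorithm 2 can.

We do not give a polynomial-time implementation of $\mathsf R_s$. The proofs use only its mean, its second moment and its collision bound. Rounding to a randomly shifted grid of width $s\sqrt d$ is unbiased, has the same collision bound, and has squared error at most $d^2s^2$. It takes $O(d)$ time and yields all our upper bounds with $d^2$ in place of $d$.

Three questions remain about Theorem 4. It uses smoothness and unconstrained actions, and we do not know whether either can be dropped. It bounds expected regret, and its rare large moves prevent a direct high-probability analysis. Finally, we have not determined the optimal powers of $\kappa$ and $\log T$.

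## A Omitted Proofs for Section 2

**Proof of Lemma 1.** Let $\omega$ be a unit-rate Poisson process of points $(y,h,\tau)\in\mathbb R^d\times\mathbb R_+\times\mathbb R_+$, and let $\varphi_v$ be the density of $\mathcal N(v,s^2I_d)$. Among the points with $h\le\varphi_v(y)$, take the one with the smallest $\tau$ and output its $y$. The pair $(y,h)$ is uniform under the graph of $\varphi_v$, so $y$ has the required law.

Let $\Delta$ be the total variation distance between $\varphi_v$ and $\varphi_{v'}$. The earliest point under $\max(\varphi_v,\varphi_{v'})$ also lies under $\min(\varphi_v,\varphi_{v'})$ with probability $(1-\Delta)/(1+\Delta)$. In that case the two outputs agree. They therefore differ with probability at most
$$2\Delta\le\frac{2\|v-v'\|}{s\sqrt{2\pi}}\le\frac{\|v-v'\|}s.\qquad∎$$

## B Omitted Proofs for Section 3

### B.1 Replicability of the passive learner

**Proof of Lemma 2.** Fix the adversary. Define a reference run $\bar x_{1:T}$ by giving the learner, in each round with $c_t\neq0$, the mean gradient
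$$\bar g_t=\mathbb E_{f\sim\mathcal D_t(\bar x_{1:t})}\nabla f(\bar x_t).$$
This run is a function of the seed $r$ alone. Given $r$, draw $f_t\sim\mathcal D_t(\bar x_{1:t})$ independently over $t$, and put
$$g_t=\nabla f_t(\bar x_t),\qquad S_I=\sum_{t\in I}c_tg_t,\qquad\bar S_I=\sum_{t\in I}c_t\bar g_t.$$

Couple a real run with seed $r$ so that it receives $f_t$ whenever $x_{1:t}=\bar x_{1:t}$, and a fresh draw otherwise. Call $I$ *bad* if $\chi_I=1$ and $\mathsf R_{s_I}(S_I;\omega_I)\ne\mathsf R_{s_I}(\bar S_I;\omega_I)$. If no interval is bad, induction on $t$ shows that the real run has the same releases and actions as the reference run.

The reference actions up to the end of $I$ do not involve $(\chi_I,\omega_I)$. Hence $(S_I,\bar S_I)$ is independent of $(\chi_I,\omega_I)$. Given $r$, the vectors $g_t-\bar g_t$ with $c_t\ne0$ are independent and centred, with second moments at most $G^2$. By Lemma 1 and Jensen's inequality,
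$$\Pr[I\text{ is bad}]\le\frac{q_I}{s_I}\,\mathbb E\|S_I-\bar S_I\|\le\frac{q_IG}{s_I}\Big(\sum_{t\in I}\mathbb Ec_t^2\Big)^{1/2}.$$
Two real runs with the same seed have the same reference run. A union bound over the intervals and the two runs finishes the proof. ∎

**Proof of Theorem 1.** The learner is release-based with $c_t=q_I=1$, and only the first $N-1$ releases affect its actions. Since $bN(N-1)/2<T$, we have $N-1\le\sqrt{2T/b}$. Lemma 2 bounds the disagreement probability by
$$2\sum_{k<N}\sqrt{\frac d{bk}}\le4\sqrt{\frac{d(N-1)}b}\le\Big(\frac{16\sqrt2\,d\sqrt T}{b^{3/2}}\Big)^{1/2}\le\rho.\qquad∎$$

### B.2 Regret of the passive learner

**Proof of Theorem 2.** We first show that
$$V:=\sum_k\ell_k^2\le14TH,\qquad\sum_k\frac{\ell_k^2}{t_k}\le28H.\tag{4}$$
If $H=T$, then $b\ge T$, there is one block, and (4) is immediate. Otherwise $b=\lceil8H^2/T\rceil\le9H^2/T$, and so
$$bN\le b+\sqrt{2Tb}\le14H.$$
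Every block has $\ell_k\le bN$ and $\ell_k^2/t_k\le2b$. The second inequality also holds for the truncated block, because $\ell^2/(t_{k-1}+\ell)$ increases with $\ell$. This proves (4).

Let $\nu_k=\tilde S_k-S_k$. Given everything that precedes the use of $\omega_k$, it is centred, with $\mathbb E\|\nu_k\|^2=G^2\ell_k^2$. Hence $\mathbb E\|\tilde S_k\|^2\le2G^2\ell_k^2$.

*(a)* By convexity and (1), for every $u\in\mathcal K$,
$$\sum_t\big(f_t(x_t)-f_t(u)\big)\le\frac{D^2}{2\eta}+\frac\eta2\sum_k\|\tilde S_k\|^2+\sum_k\langle\nu_k,z_1-z_k\rangle+D\Big\|\sum_k\nu_k\Big\|.$$
The right side does not depend on $u$. Its expectation is at most
$$\frac{D^2}{2\eta}+\eta G^2V+DG\sqrt V=(1+\sqrt2)DG\sqrt V\le10DG\sqrt{TH}.$$

*(b)* Define
$$P_k(u)=\sum_{j\le k}\Big(\langle\nu_j,u-z_j\rangle-\frac{\mu\ell_j}4\|u-z_j\|^2\Big),\qquad\Phi_k=\max_{u\in\mathbb R^d}P_k(u).$$
Strong convexity and (2), with $\lambda=\mu/2$ and $t_0=0$, give
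$$\sum_t\big(f_t(x_t)-f_t(u)\big)\le\sum_k\frac{\|\tilde S_k\|^2}{\mu t_k}+\Phi_N\qquad\text{for all }u\in\mathcal K.$$

The function $P_{k-1}(u)-\frac{\mu\ell_k}4\|u-z_k\|^2$ is a quadratic with Hessian $-\frac{\mu t_k}2I_d$. Its maximum is at most $\Phi_{k-1}$, and its maximizer $a_k$ is determined before $\nu_k$. Therefore
$$\Phi_k\le\Phi_{k-1}+\max_u\Big(\langle\nu_k,u-z_k\rangle-\frac{\mu t_k}4\|u-a_k\|^2\Big)=\Phi_{k-1}+\langle\nu_k,a_k-z_k\rangle+\frac{\|\nu_k\|^2}{\mu t_k}.$$
The middle term has mean zero, and $\Phi_0=0$. The regret is thus at most $3G^2\sum_k\ell_k^2/(\mu t_k)\le84G^2H/\mu$. ∎

### B.3 Pointwise replicability

**Proof of Proposition 3.** Since $\eta_t\le1/\beta$, the map $z\mapsto\Pi(z-\eta_t\nabla f_t(z))$ is $(1-\mu\eta_t)$-Lipschitz. Replacing one loss $f_j$, with $j<t$, therefore changes $z_t$ by at most
$$2G\eta_j\prod_{i=j+1}^{t-1}\Big(1-\frac1{i+\kappa}\Big)=\frac{2G}{\mu(t-1+\kappa)}\le\frac{2G}{\mu t}.$$
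The Efron–Stein inequality, summed over coordinates, gives $\mathbb E\|z_t-\mathbb Ez_t\|^2\le2G^2/(\mu^2t)$. The iterates of two runs are independent of each other and of the seed, so $\mathbb E\|z_t-z'_t\|\le2G/(\mu\sqrt t)$. Lemma 1 now gives $\Pr[x_t\ne x_t']\le\rho$.

By (2) with $\lambda=\mu$ and $t_0=\kappa$, the iterates $z_t$ have regret at most $\frac{G^2}\mu\big(2\kappa+\frac12(1+\ln T)\big)$. By smoothness, the centred noise adds at most
$$\frac{\beta d}2\sum_t\sigma_t^2\le\frac{2\kappa dG^2}{\mu\rho^2}(1+\ln T).$$
The sum of these two bounds gives the claim. ∎

## C Omitted Proofs for Section 4

We first bound the gain from the moves within one block.

**Lemma 3.** *Fix the loss sequence, and condition on the seed used before block $k$. Write $z=z_k$, $\ell=\ell_k=2^n$ and $S=S_{I_k}$. Then*
$$\mathbb E\sum_{t\in I_k}\big(f_t(x_t)-f_t(z)\big)\le-\frac{\mathbb E\|S\|^2}{192\beta\ell}+\frac{(n+1)G^2}{48\beta}+\frac{nd\Lambda^2G^2}{384\beta}.$$

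**Proof.** Let $g_t=\nabla f_t(z)$, which is deterministic under the conditioning, and let $\hat g_t=c_tg_t$. Then $S_J=\sum_{t\in J}\hat g_t$ and $\mathbb E\|\hat g_t\|^2\le2G^2$. Put
$$Q=\sum_J\|S_J\|^2,\qquad\bar w_t=-\alpha\sum_{J\in\mathcal P(t)}m(J)S_J,$$
where the first sum is over all dyadic intervals of the block.

Given the weights $(c_t)$, the releases $\tilde S_J$ are independent with means $S_J$. Also, $c_t$ is independent of $(w_t,\bar w_t)$. Smoothness therefore gives
$$\mathbb E\big[f_t(x_t)-f_t(z)\big]\le\frac12\mathbb E\langle g_t,w_t\rangle+\frac\beta4\mathbb E\|w_t\|^2=\frac12\mathbb E\langle\hat g_t,\bar w_t\rangle+\frac\beta4\mathbb E\|w_t\|^2.\tag{5}$$

*The linear term.* Let $J_j(t)$ be the interval of depth $j$ that contains $t$. Its rounds before $t$ are partitioned by the members of $\mathcal P(t)$ of depth greater than $j$. A member of depth $m$ is counted for exactly $m$ values of $j$, so
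$$\bar w_t=-\alpha\sum_{j=0}^n\ \sum_{i\in J_j(t),\,i<t}\hat g_i.$$
For each interval $J$,
$$\sum_{i,t\in J,\ i<t}\langle\hat g_i,\hat g_t\rangle=\frac12\Big(\|S_J\|^2-\sum_{t\in J}\|\hat g_t\|^2\Big).$$
Summing over $J$ yields
$$\mathbb E\sum_t\langle\hat g_t,\bar w_t\rangle\le-\frac\alpha2\mathbb EQ+\alpha(n+1)G^2\ell.\tag{6}$$

*The quadratic term.* Condition on the weights, and abbreviate $m=m(J)$. We have $\mathbb E\|\tilde S_J\|^2=(\|S_J\|^2+ds_J^2)/q_m$. Since $\sum_{m\ge1}q_m=1$, Cauchy–Schwarz gives
$$\|\bar w_t\|^2\le\alpha^2\sum_{J\in\mathcal P(t)}\frac{m^2}{q_m}\|S_J\|^2.$$
Add the variances of the independent releases, and use $m^2/q_m=6\ell/|J|$:
$$\mathbb E\big[\|w_t\|^2\mid(c_i)\big]\le6\alpha^2\ell\sum_{J\in\mathcal P(t)}\Big(\frac{2\|S_J\|^2}{|J|}+d\Lambda^2G^2\Big).$$
An interval $J$ belongs to $\mathcal P(t)$ for at most $|J|$ rounds $t$, and $|\mathcal P(t)|\le n$. Hence
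$$\sum_t\mathbb E\|w_t\|^2\le12\alpha^2\ell\,\mathbb EQ+6\alpha^2\ell^2nd\Lambda^2G^2.\tag{7}$$

Substitute (6) and (7) into (5). The coefficient of $\mathbb EQ$ is
$$-\frac\alpha4+3\beta\alpha^2\ell=-\frac\alpha8=-\frac1{192\beta\ell}.$$
The other terms are as stated, and $Q\ge\|S\|^2$. ∎

**Proof of Theorem 4.** *Number of blocks.* Each block either multiplies $t_{k-1}$ by at least $1+1/(192\kappa)$, or at least halves the number of remaining rounds. Since $t_N=t_0+T$, it follows that $N=O(\kappa L)$. Every block has $n+1\le L$.

*Replicability.* The learner is release-based, with $\mathbb Ec_t^2=2$. Within one block,
$$\sum_Jq_J=1+\sum_{m=1}^n\frac{m^2}6\le L^3.$$
Lemma 2 bounds the disagreement probability by $2\sqrt2\,NL^3/\Lambda\le\rho$.

*Regret.* The losses are independent of the seed, so we may fix them, together with their best comparator $u\in\mathcal K$. We have $\mathbb E[\tilde S_{I_k}\mid z_k]=\sum_{t\in I_k}\nabla f_t(z_k)$. Strong convexity and (2), with $\lambda=\mu$, give
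$$\mathbb E\sum_k\sum_{t\in I_k}\big(f_t(z_k)-f_t(u)\big)\le\frac{2t_0G^2}\mu+\sum_k\frac{\mathbb E\|S_{I_k}\|^2+d\Lambda^2G^2\ell_k}{2\mu t_k}.$$
By the choice of $\ell_k$, we have $2\mu t_k\ge192\beta\ell_k$. When we add Lemma 3, its negative term therefore cancels $\mathbb E\|S_{I_k}\|^2$ in every block. Using $d\Lambda^2\ge1$, we obtain
$$\operatorname{Regret}_T\le\frac{2t_0G^2}\mu+N\,\frac{Ld\Lambda^2G^2}{32\beta}=O\Big(\frac{\kappa G^2}\mu+\frac{dG^2N^3L^7}{\beta\rho^2}\Big).$$
Substituting $N=O(\kappa L)$ completes the proof. ∎

## D Omitted Proofs for Section 5

### D.1 Replicable mean estimation

For $\theta\in\Theta=[-\frac12,\frac12]^d$, let $P_\theta$ be the product distribution on $\{\pm1\}^d$ with mean $\theta$. We use the prior density
$$p(\theta)=\prod_{j=1}^d2\cos^2(\pi\theta_j).$$
It vanishes on the boundary of $\Theta$. Its Fisher information is $4\pi^2$ per coordinate, so $\int\|\nabla p\|\le2\pi\sqrt d$.

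**Lemma 4.** *Let $\theta\sim p$, and let $A\in\mathbb R^d$ be a deterministic function of $n$ independent samples from $P_\theta$. Put $\phi_a(\theta)=\Pr[A=a\mid\theta]$. If $0<\varepsilon\le1/50$ and $\mathbb E\|A-\theta\|^2\le\varepsilon^2d/8$, then*
$$\delta:=\mathbb E\big[1-\max_a\phi_a(\theta)\big]\ge\frac1{20\max\{1,\varepsilon\sqrt{n/d}\}}.$$

**Proof.** The map $A$ takes finitely many values, and each $\phi_a$ is a polynomial. The Fisher information matrix of the sample is at most $\frac{4n}3I_d$, and an indicator has variance at most $\frac14$. Cauchy–Schwarz therefore gives $\|\nabla\phi_a\|\le\sqrt{n/3}$.

Let $h_a=\min\{1,(4\phi_a-2)_+\}$. At each $\theta$, at most one $h_a$ is nonzero. Let $E=\{\max_a\phi_a<3/4\}$, so that $\Pr[E]\le4\delta$ by Markov's inequality. Almost everywhere,
$$\sum_ah_a\le1,\qquad\sum_a\|\nabla h_a\|\le4\sqrt{n/3}\;\mathbf 1_E.$$

Let $R=\varepsilon\sqrt d$, and let $V_a(\theta)$ be the projection of $\theta-a$ onto the ball of radius $R$ about $0$. This vector field is Lipschitz and has norm at most $R$. Its divergence equals $d$ when $\|\theta-a\|<R$, and is nonnegative elsewhere. Integration by parts gives
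$$\sum_a\int p\,h_a\operatorname{div}V_a=-\sum_a\int\langle V_a,\ p\nabla h_a+h_a\nabla p\rangle\le R\big(16\delta\sqrt{n/3}+2\pi\sqrt d\big).\tag{8}$$

Outside $E$ there is a unique $a$ with $\phi_a\ge3/4$, and it has $h_a=1$. The prior probability that such an $a$ exists and satisfies $\|\theta-a\|\ge R$ is at most
$$\frac43\Pr\big[\|A-\theta\|\ge R\big]\le\frac16.$$
The left side of (8) is therefore at least $d(5/6-4\delta)$. Dividing by $d$,
$$0.7\le\frac56-2\pi\varepsilon\le\delta\Big(4+\frac{16}{\sqrt3}\,\varepsilon\sqrt{n/d}\Big)\le14\,\delta\max\{1,\varepsilon\sqrt{n/d}\}.\qquad∎$$

### D.2 Adaptive adversaries

**Proof of Theorem 5.** Let $B=\lfloor H/50\rfloor$ and $N=\lfloor T/B\rfloor$. Since $H\ge T^{2/3}$, for $T\ge T_0$ we have
$$B\ge H/100,\qquad N\ge\max\{50,\ T/(2B)\},\qquad N\le100\,T^{1/3}.$$
We may assume $\mathbb E\|x_t\|^2<\infty$. This is automatic for linear losses, and for quadratic losses the regret is otherwise infinite.

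*The adversary.* Draw $\theta_1,\dots,\theta_N$ independently from $p$. For $t$ in block $k$, that is, for $(k-1)B<t\le kB$, draw $Z_t\sim P_{\theta_k}$ and use the loss with
$$y_t=\frac{Z_t-\hat\theta_{k,t-1}}{2\sqrt d},\qquad\hat\theta_{k,t}=\mathbb E\big[\theta_k\mid\theta_{1:k-1},x_{1:t}\big].$$
For $t>NB$, set $y_t=0$.

The definition is recursive in $t$. The conditional expectations refer to the joint law of the parameters, the seed and a single run. We fix them as measurable functions with values in $\Theta$, so that $\|y_t\|\le1$.

For each value of $\theta_{1:N}$, this is an adaptive adversary that uses only $x_{1:t-1}$. It suffices to bound the regret on average over $\theta_{1:N}$.

*Step 1: most blocks are not revealed.* Let $\varepsilon=1/50$ and $v_k=\mathbb E\|\theta_k-\hat\theta_{k,kB}\|^2$. Call block $k$ *revealed* if $v_k\le\varepsilon^2d/16$.

Consider a second run with the same seed and parameters, and independent samples $Z'$. Let $E_k$ be the event that the two runs agree throughout the first $k-1$ blocks. Then $\Pr[E_k]\ge1-\rho$.

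Fix a revealed block $k$, and let $W=(r,\theta_{1:k-1},Z_{1:(k-1)B})$. This variable is independent of $\theta_k$ and of the samples of block $k$. Given $W$, the estimate $\hat\theta_{k,kB}$ is a deterministic function $A_W$ of those $B$ samples. By Markov's inequality, with probability at least $1/2$ the map $A_W$ satisfies the hypothesis of Lemma 4. Call such $W$ *good*, and write $\phi^W_a$ for the output probabilities of $A_W$.

If the runs agree through block $k$, they produce the same value of $\hat\theta_{k,kB}$. Given $(W,Z',\theta_k)$, the second run's value is fixed. The first run matches it with probability at most $\max_a\phi_a^W(\theta_k)$.

The event $E_k$ is determined by $W$ and $Z'_{1:(k-1)B}$, and this pair is independent of $\theta_k$. Hence
$$\Pr[E_k\setminus E_{k+1}]\ge\mathbb E\Big[\mathbf 1_{E_k}\mathbf 1_{W\text{ good}}\big(1-\max_a\phi^W_a(\theta_k)\big)\Big]\ge\frac{1/2-\rho}{20\max\{1,\sqrt{B/d}\}}.$$
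These events are disjoint, and their total probability is at most $\rho$. The number of revealed blocks is therefore at most $80\rho\max\{1,\sqrt{B/d}\}$. This is at most $N/2$, because $80\rho\le20$ and
$$N\sqrt{d/B}\ge\frac{T\sqrt d}{2B^{3/2}}\ge\frac{50^{3/2}}2\rho\ge160\rho.$$

*Step 2: the comparator gains.* Let
$$Y_k=\frac1{2\sqrt d}\sum_{t\in\text{block }k}(\theta_k-\hat\theta_{k,t-1}),\qquad\bar M_k=Y_1+\dots+Y_k.$$
The $Y_k$ are martingale differences for the filtration $\sigma(\theta_{1:k},x_{1:kB})$, and $\|Y_k\|\le B$. The error $\theta_k-\hat\theta_{k,kB}$ is orthogonal to every square-integrable function of $(\theta_{1:k-1},x_{1:kB})$. Consequently $\mathbb E\|Y_k\|^2\ge B^2v_k/(4d)$, and Step 1 gives
$$\mathbb E\|\bar M_N\|^2\ge\varepsilon^2NB^2/128.$$

Expanding the fourth power and dropping the term with mean zero,
$$\mathbb E\|\bar M_k\|^4\le\mathbb E\|\bar M_{k-1}\|^4+10B^2\,\mathbb E\|\bar M_{k-1}\|^2+2B^4.$$
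Since $\mathbb E\|\bar M_{k-1}\|^2\le(k-1)B^2$, we get $\mathbb E\|\bar M_N\|^4\le5N^2B^4$. By Hölder's inequality,
$$\mathbb E\|\bar M_N\|\ge\frac{(\mathbb E\|\bar M_N\|^2)^{3/2}}{(\mathbb E\|\bar M_N\|^4)^{1/2}}\ge c_1\sqrt N\,B$$
for a universal $c_1>0$.

The sum $M=\sum_ty_t$ differs from $\bar M_N$ by the sum of the terms $(Z_t-\theta_k)/(2\sqrt d)$. Given the parameters, these are independent and centred, with total second moment at most $T/4$. As $NB^2\ge TH/200$, for $T\ge T_0$ we obtain
$$\mathbb E\|M\|\ge c_2\sqrt{TH}\tag{9}$$
for a universal $c_2>0$.

*Step 3: the learner gains little.* For $t$ in block $k$, let $\Delta_t=(\hat\theta_{k,t}-\hat\theta_{k,t-1})/(2\sqrt d)$, and let $\Delta_t=0$ for $t>NB$. The vector $Z_t-\theta_k$ is centred given the parameters and $x_{1:t}$. The tower property then gives
$$\mathbb E\langle y_t,x_t\rangle=\mathbb E\langle\Delta_t,x_t\rangle.$$
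Within a block the $\Delta_t$ are martingale increments, so their second moments sum to at most $\mathbb E\|\theta_k\|^2/(4d)\le1/16$. Thus $\sum_t\mathbb E\|\Delta_t\|^2\le N/16$.

*(a)* For linear losses, the learner's expected loss is at least $-\sum_t\mathbb E\|\Delta_t\|\ge-\sqrt{TN}/4$. The best comparator has loss $-\|M\|$. By (9),
$$\operatorname{Regret}_T\ge c_2\sqrt{TH}-\sqrt{TN}/4.$$

*(b)* For quadratic losses, $\frac12\|x_t\|^2+\langle\Delta_t,x_t\rangle\ge-\frac12\|\Delta_t\|^2$ for every $x_t\in\mathbb R^d$. The comparator $-M/T$ lies in $\mathcal K$ and has loss $-\|M\|^2/(2T)$. By (9) and Jensen's inequality,
$$\operatorname{Regret}_T\ge c_2^2H/2-N/32.$$

In both cases the subtracted term is at most half of the first once $T_0$ is large enough, because $N/H\le100\,T^{-1/3}$. ∎

### D.3 Oblivious adversaries

**Proof of Theorem 6.** Draw $\theta\sim p$, and use the quadratic losses with $y_t=-Z_t/\sqrt d$, where the $Z_t$ are i.i.d. from $P_\theta$. Fix a round $t$, and let
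$$\varepsilon_t=\frac1{50}\min\Big\{1,\ \frac1\rho\sqrt{\frac dt}\Big\}.$$

Suppose that $\mathbb E\|\sqrt d\,x_t-\theta\|^2\le\varepsilon_t^2d/16$. Given the seed, $\sqrt d\,x_t$ is a deterministic function of $t-1$ samples. For at least half of the seeds it satisfies the hypothesis of Lemma 4.

Given the seed and $\theta$, two runs differ in round $t$ with probability $1-\sum_a\phi_a^2\ge1-\max_a\phi_a$. Since $\rho\le1/50$, this yields
$$\rho\ge\frac1{40\max\{1,\ 1/(50\rho)\}}=\frac54\rho,$$
a contradiction. Hence $\mathbb E\|x_t-\theta/\sqrt d\|^2>\varepsilon_t^2/16$ for every $t$.

Comparing with the point $\theta/\sqrt d\in\mathcal K$, and averaging over $\theta$,
$$\operatorname{Regret}_T\ge\frac12\sum_{t=1}^T\mathbb E\big\|x_t-\theta/\sqrt d\big\|^2\ge\frac1{80000}\sum_{t=1}^T\min\Big\{1,\frac d{\rho^2t}\Big\}.$$
For $a\ge1$ we have
$$\sum_{t\le T}\min\{1,a/t\}\ge\int_0^T\frac a{a+s}\,ds=a\ln(1+T/a).$$
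Take $a=d/\rho^2$, and fix a value of $\theta$ whose regret is at least the average. ∎
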